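# Spurious minima in the identification of matrix parameters: a sharp contrast threshold and a hardness result

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the nonconvex least squares problem for the diffusion matrix of an elliptic PDE, with eigenvalues in $[a,b]$, can be solved by descent methods. For exact data and without regularization, the $H^1_0$ misfit is free of spurious local minima, for all sources and all true matrices, if and only if $b/a\le 3+2\sqrt2$. No other Hilbert norm that is continuous on $H^1_0$ admits a larger contrast. Strictly below the threshold, projected steepest descent for the finite element problem with the $H^1_0$ misfit is a convergent regularization method from every initial guess, under suitable parameter and stopping rules. For the $L^2$ misfit, suitably chosen data produce arbitrarily many spurious minima at every contrast. On a uniform mesh of the unit square with 13 noisy measurements, it is NP-hard to approximate the smallest discrete $L^2$ misfit within a factor $h^{-1+\varepsilon}$, and this exponent is optimal.

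**Mathematics Subject Classification (2020):** 35R30, 49J20, 65N21, 90C26, 68Q17

**Keywords:** Parameter identification, output least squares, local minima, projected gradient method, H-convergence, NP-hardness.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain. We are concerned with recovering the matrix $A$ in

$$-\operatorname{div}(A\nabla y)=g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega \tag{1.1}$$

from observations of solutions. For fixed $0<a<b$, let $K$ be the set of symmetric $n\times n$ matrices with eigenvalues in $[a,b]$, and let $\mathcal M$ be the set of measurable maps $\Omega\to K$. We write $T(A,g)\in H^1_0(\Omega)$ for the weak solution of (1.1). The symbol $\|\cdot\|$ denotes the $L^2$ norm, and $H^1_0(\Omega)$ carries the norm $\|v\|_1=\|\nabla v\|$.

Given data $(z^{(i)},f^{(i)})\in Z\times H^{-1}(\Omega)$, $1\le i\le N$, where $Z=L^2(\Omega)$ or $Z=H^1_0(\Omega)$, Deckelnick and Hinze [6] study

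$$(P_h)\qquad \min_{A\in\mathcal M}J_h(A):=\frac12\rho_h(A)^2+\frac\gamma2\|A\|^2,\qquad \rho_h(A)^2:=\sum_{i=1}^N\|T_h(A,f^{(i)})-z^{(i)}\|_Z^2 .$$

Here $T_h$ is the Galerkin approximation of $T$ in the space $X_h\subset H^1_0(\Omega)$ of linear finite elements. Whenever $h>0$, we assume that $\Omega$ is a polyhedron and that the meshes are shape regular. We include the continuous problem by setting $X_0=H^1_0(\Omega)$, $T_0=T$ and $J_0=J$, and we allow $\gamma\ge0$.

It is shown in [6] that, for $\gamma>0$, global minimizers of $J_h$ converge along subsequences to global minimizers of $J$. The computations there use projected steepest descent, which is only guaranteed to approach stationary points. We determine when this difference matters. The answer depends on $Z$ and on the contrast $\kappa:=b/a$.

We call the data *exact* if $z^{(i)}=T(A^\dagger,f^{(i)})$ for some $A^\dagger\in\mathcal M$. A local minimizer is *spurious* if it is not a global one. Our results are as follows.

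1. Let $Z=H^1_0(\Omega)$. If $\kappa\le3+2\sqrt2$, the data are exact and $\gamma=0$, then $J$ has no spurious minima (Theorem 2.2). If $\kappa<3+2\sqrt2$, then for arbitrary data, $h$ and $\gamma$, every stationary point minimizes $J_h$ up to a factor depending only on $\kappa$ (Theorem 2.3). In this range the algorithm of [6], started anywhere, recovers the solution of minimal norm as noise, $h$, $\gamma$ and the stopping tolerance tend to zero in a suitable way (Theorems 3.1 and 3.2).

2. If $\kappa>3+2\sqrt2$, then for every Hilbert space $Z$ in which $H^1_0(\Omega)$ is continuously embedded there are smooth exact data with a spurious minimum (Theorem 4.5). If the embedding is compact, as for $Z=L^2(\Omega)$, there are such data with arbitrarily many spurious minima for every $\kappa>1$ (Theorem 4.4). These minima survive small noise, weak regularization and fine discretization.

3. Let $Z=L^2(\Omega)$, $\Omega=(0,1)^2$ and $N=13$. For every $\kappa>1$, it is NP-hard to approximate $\min\rho_h$ on the uniform mesh within a factor $h^{-1+\varepsilon}$ (Theorem 5.1). A factor $Ch^{-1}$ is achieved by convex programming.

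The negative results are worst case statements. They use several specially designed sources and make no claim about $N=1$ or about typical sources.

We now describe earlier work. Error estimates for global minimizers of $(P_h)$ under a source condition are given in [7]. Chavent's geometric theory [4] provides sufficient conditions for a least squares problem to have no spurious minima; Chavent and Kunisch [5] apply it to a scalar coefficient in the plane with $H^1$ observation. A criterion for global optimality in semilinear control problems appears in [1]. For the Calderón problem, local minima are exhibited numerically in [12].

The convergence theory of gradient methods for ill-posed problems usually assumes a tangential cone condition [11] or a weak version of it [17, 14]. For $Z=H^1_0(\Omega)$, the elementary bound on the linearization error gives such a condition on all of $\mathcal M$ when $\kappa<2$. We reach $3+2\sqrt2$ by using an inequality of Strang [18]. Most of the work lies in showing that this constant is sharp for the PDE problem. We are not aware of an earlier sharp threshold or hardness result for $(P_h)$.

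If the gradients of the data are available, one can also replace least squares by a convex functional [16, 15, 13]. Theorem 5.1 limits what any efficient method can achieve when only $L^2$ accuracy is available. Our examples use the oscillating test functions of homogenization theory [19] and an elimination of coefficients from the derivatives of solutions, as in Bal and Uhlmann [2].

We shall need the following compactness result, which is contained in [6, Theorems 2.1 and 3.2, Lemma 2.2, Corollary 3.3].

**(H)** *Let $A_k\in\mathcal M$ and $0\le h_k\to0$. Then there are a subsequence and $A\in\mathcal M$ such that $T_{h_k}(A_k,g)\rightharpoonup T(A,g)$ in $H^1_0(\Omega)$ for all $g\in H^{-1}(\Omega)$, and $\|A\|\le\liminf\|A_k\|$.*

## 2 Absence of spurious minima

In this section $Z=H^1_0(\Omega)$ and $h\ge0$. We put

$$m=\frac{a+b}2,\qquad r=\frac{b-a}2,\qquad \nu=\frac{m^2-2r^2}{2ab}=\frac{6\kappa-\kappa^2-1}{8\kappa}.$$

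Then $\nu<\frac12$, and $\nu$ has the sign of $3+2\sqrt2-\kappa$. The following lemma is a form of Strang's bound for Jordan products [18].

**Lemma 2.1.** *Let $L,L'$ be self-adjoint operators on a real Hilbert space with spectra in $[a,b]$. Then $(L'e,L^{-1}e)\ge\nu|e|^2$ for all $e$.*

*Proof.* Both $L'$ and $abL^{-1}$ have their spectra in $[a,b]$. Hence $L'e=me+u$ and $abL^{-1}e=me+v$ with $|u|,|v|\le r|e|$. It follows that

$$2ab\,(L'e,L^{-1}e)=|me+u+v|^2+m^2|e|^2-|u|^2-|v|^2\ge(m^2-2r^2)|e|^2.\qquad\square$$

For a bounded symmetric matrix field $H$, define $L_H:X_h\to X_h$ by $(L_Hu,v)_1=\int_\Omega H\nabla u\cdot\nabla v\,dx$, and let it act componentwise on $X_h^N$. If $A\in\mathcal M$, the spectrum of $L_A$ lies in $[a,b]$. Let $y_A=(T_h(A,f^{(i)}))_i$, let $z_h$ be the orthogonal projection of $z=(z^{(i)})_i$ onto $X_h^N$, and set $e_A=y_A-z_h$. Then

$$\rho_h(A)^2=\|e_A\|_1^2+\|z-z_h\|_1^2. \tag{2.1}$$

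The derivative of $y_A$ in the direction $H$ is $-L_A^{-1}L_Hy_A$. For $B\in\mathcal M$ we have $L_Ay_A=L_By_B$, so that $-L_{A-B}y_A=L_B(e_A-e_B)$. Therefore

$$J_h'(A)(A-B)=\big(L_B(e_A-e_B),L_A^{-1}e_A\big)_1+\gamma(A,A-B)_{L^2}. \tag{2.2}$$

**Theorem 2.2.** *Suppose that $\kappa\le3+2\sqrt2$, $\gamma=0$ and $z^{(i)}=T(A^\dagger,f^{(i)})$ with $A^\dagger\in\mathcal M$. If $A\in\mathcal M$ and $J(A)>0$, then $J$ decreases strictly along the segment from $A$ to $A^\dagger$. In particular, every local minimizer with respect to the $L^\infty$ norm is global.*

*Proof.* Let $A_t=A^\dagger+t(A-A^\dagger)$ and $j(t)=J(A_t)$. By (2.2) and Lemma 2.1,

$$tj'(t)=J'(A_t)(A_t-A^\dagger)\ge2\nu j(t)\ge0.$$

Since $j$ is real analytic and $j(0)=0<j(1)$, it is strictly increasing on $[0,1]$. $\square$

For general data we measure stationarity by

$$\Delta_h(A):=\sup_{B\in\mathcal M}J_h'(A)(A-B)\ge0.$$

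The first order optimality condition for $(P_h)$ is $\Delta_h(A)=0$.

**Theorem 2.3.** *Let $\kappa<3+2\sqrt2$. For arbitrary data, $h\ge0$, $\gamma\ge0$ and $A,B\in\mathcal M$,*

$$\nu\rho_h(A)^2+\gamma\|A\|^2\le\frac{\kappa^2}\nu\rho_h(B)^2+\gamma\|B\|^2+2\Delta_h(A). \tag{2.3}$$

*In particular,*

$$J_h(A)\le\frac{\kappa^2}{\nu^2}\min_{\mathcal M}J_h+\frac1\nu\Delta_h(A). \tag{2.4}$$

*Proof.* By Lemma 2.1, the first term on the right of (2.2) is at least

$$\nu\|e_A\|_1^2-\kappa\|e_A\|_1\|e_B\|_1\ge\frac\nu2\|e_A\|_1^2-\frac{\kappa^2}{2\nu}\|e_B\|_1^2.$$

The second is at least $\frac\gamma2(\|A\|^2-\|B\|^2)$. Both assertions now follow from (2.1) and $\nu\le1\le\kappa^2/\nu$. $\square$

**Remark 2.4.** The proofs apply to any convex subset of $\mathcal M$, for instance to scalar coefficients, with the minimum in (2.4) read as an infimum. They also apply to the constraint $aA_*\le A\le bA_*$, where $A_*$ is a given bounded, symmetric, uniformly elliptic field, if the misfit is measured in the norm $(\int_\Omega A_*\nabla v\cdot\nabla v\,dx)^{1/2}$. Thus the medium itself may have high contrast, provided that it is known in advance up to a factor smaller than $1+\sqrt2$ in either direction.

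## 3 Convergence of descent methods

As in [6], we have $J_h'(A)H=-\int_\Omega G(A)\cdot H\,dx$ with

$$G(A)=\sum_{i=1}^N\nabla y^{(i)}\otimes\nabla p^{(i)}-\gamma A.$$

Here $\otimes$ is the symmetrized tensor product, $y^{(i)}=T_h(A,f^{(i)})$, and $p^{(i)}\in X_h$ solves $\int_\Omega A\nabla p^{(i)}\cdot\nabla v\,dx=(y^{(i)}-z^{(i)},v)_Z$ for all $v\in X_h$. Let $P_K$ be the orthogonal projection onto $K$, and put

$$A(\tau)=P_K\big(A+\tau G(A)\big).$$

For $h>0$, let $\mathcal M_h\subset\mathcal M$ consist of the elementwise constant fields. The algorithm of [6] fixes $\beta,\sigma\in(0,1)$, starts from $A^0\in\mathcal M_h$ and sets $A^{k+1}=A^k(\tau_k)$. The step $\tau_k\le1$ is the largest power of $\beta$ with

$$J_h(A^k(\tau_k))-J_h(A^k)\le-\frac\sigma{\tau_k}\|A^k(\tau_k)-A^k\|^2. \tag{3.1}$$

These definitions make sense for every $Z$. In the three theorems of this section we assume that $Z=H^1_0(\Omega)$ and $\kappa<3+2\sqrt2$.

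**Theorem 3.1.** *Let $h>0$. For every $A^0\in\mathcal M_h$ we have $\Delta_h(A^k)\to0$. Consequently,*

$$\lim_{k\to\infty}J_h(A^k)\le\frac{\kappa^2}{\nu^2}\min_{\mathcal M}J_h.$$

*Proof.* The first assertion follows by the standard argument, cf. [3]. The projection satisfies

$$\tau\big(G(A),B-A(\tau)\big)_{L^2}\le\big(A(\tau)-A,B-A(\tau)\big)_{L^2}\qquad\text{for all }B\in\mathcal M. \tag{3.2}$$

Since $J_h$ is smooth on the compact convex set $\mathcal M_h$, the choice $B=A$ gives

$$J_h(A(\tau))-J_h(A)\le(C_h-\tau^{-1})\|A(\tau)-A\|^2.$$

Hence the steps $\tau_k$ are bounded away from zero. Summing (3.1) shows that $\|A^{k+1}-A^k\|\to0$, and (3.2) then yields $\Delta_h(A^k)\to0$. The second assertion follows from (2.4). $\square$

Thus the iteration meets any positive tolerance for $\Delta_h$ after finitely many steps. The next theorem applies to the resulting matrices.

Let $(z^{(i)},f^{(i)})$ be exact data. The set of $A\in\mathcal M$ with $-\operatorname{div}(A\nabla z^{(i)})=f^{(i)}$ for all $i$ is convex and closed in $L^2$. It therefore has a unique element $\bar A$ of minimal norm. Put $\epsilon(h)=\inf_{v\in X_h^N}\|z-v\|_1$.

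**Theorem 3.2.** *Consider a sequence of problems $(P_{h_k})$ with $h_k\to0$, parameters $0<\gamma_k\to0$, sources $f^{(i)}$, and observations $z_k$ satisfying $\|z_k-z\|_1\le\delta_k$. Let $A_k\in\mathcal M$ be such that*

$$\frac{\delta_k^2+\epsilon(h_k)^2+\Delta_{h_k}(A_k)}{\gamma_k}\to0.$$

*Then the whole sequence $A_k$ converges to $\bar A$ in $L^2(\Omega)^{n,n}$.*

*Proof.* Céa's lemma gives $\rho_{h_k}(\bar A)\le\delta_k+\kappa\epsilon(h_k)$. From (2.3) with $B=\bar A$ we obtain $\limsup\|A_k\|\le\|\bar A\|$ and $\rho_{h_k}(A_k)\to0$. In particular, $T_{h_k}(A_k,f^{(i)})\to z^{(i)}$ strongly in $H^1_0(\Omega)$.

Let $A$ be a weak-$*$ limit point of $(A_k)$. Testing the discrete equations with strongly convergent functions shows that $-\operatorname{div}(A\nabla z^{(i)})=f^{(i)}$. As $\|A\|\le\|\bar A\|$, we have $A=\bar A$. Weak convergence together with the bound on the norms implies strong convergence. $\square$

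A damped version of the iteration has a rate that is independent of the mesh. We follow the usual analysis of the conditional gradient method [8].

**Theorem 3.3.** *Let $h\ge0$, $0\le\gamma\le1$ and $A^0\in\mathcal M$. Define*

$$A^{k+1}=(1-\theta_k)A^k+\theta_kA^k(1/\theta_k),\qquad\theta_k=\frac2{\nu k+2}.$$

*Then $J_h(A^k)\le(\kappa/\nu)^2\min_{\mathcal M}J_h+C\theta_k$, where $C$ depends only on $a,b,n,|\Omega|$ and the norms of the data.*

*Proof.* At almost every point, $A(1/\theta)$ maximizes $G(A)\cdot(B-A)-\frac\theta2|B-A|^2$ over $B\in K$. Hence

$$J_h'(A)\big(A-A(1/\theta)\big)\ge\Delta_h(A)-C\theta.$$

The second derivatives of $J_h$ along segments in $\mathcal M$ are bounded independently of $h$, because $L_A^{-1}$ and $L_{A-B}$ are. For $u_k=J_h(A^k)-(\kappa/\nu)^2\min J_h$, we therefore obtain from (2.4) that

$$u_{k+1}\le u_k-\theta_k\Delta_h(A^k)+C_0\theta_k^2\le(1-\nu\theta_k)u_k+C_0\theta_k^2.$$

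Since $\theta_{k+1}\ge\theta_k(1-\nu\theta_k/2)$, induction gives $u_k\le\max(u_0,2C_0/\nu)\,\theta_k$. $\square$

## 4 Existence of spurious minima

From now on $Z$ is any Hilbert space into which $H^1_0(\Omega)$ is continuously and injectively embedded. We say that an exact data set *has $k$ traps* if there are $c,\eta>0$ such that the following holds for all $h,\gamma\in[0,\eta]$ and all data within distance $\eta$ of it in $(Z\times H^{-1}(\Omega))^N$:

- $\min_{\mathcal M}J_h<c$, but $J_h$ has at least $k$ local minimizers with respect to the $L^2$ norm at which $J_h>2c$;
- if $h>0$, there is a nonempty relatively open set of initial guesses in $\mathcal M_h$ for which all iterates of the method (3.1) satisfy $J_h>2c$.

Our examples have $N=n^2+4n-1$ measurements. The first $N-1$ of them confine the matrix to a line, and the last one creates a barrier on that line.

After a translation and a dilation we may assume that the closure of $Q=(0,\pi)^n$ lies in $\Omega$. Let

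$$D=\operatorname{diag}(1,-1,\dots,-1),\qquad D_Q=\chi_QD.$$

**Lemma 4.1.** *There are $z^{(1)},\dots,z^{(N-1)}\in C^\infty(\bar\Omega)\cap H^1_0(\Omega)$ with the following property. A bounded measurable symmetric field $H$ satisfies $\operatorname{div}(H\nabla z^{(i)})=0$ in $\Omega$ for all $i$ if and only if $H=tD_Q$ for some $t\in\mathbb R$.*

*Proof.* Choose $\zeta_0\in C^\infty(\mathbb R^n)$ positive on $\Omega\setminus\bar Q$ and zero elsewhere. Choose $\zeta_1\in C_0^\infty(\Omega)$ equal to one near $\bar Q$. We use the following $n^2+4n-2$ functions:

(i) $\zeta_0x^\alpha$ for $|\alpha|\le2$;

(ii) $\zeta_1\cos(lx_1)\cos(lx_j)$ for $1\le l\le4$ and $2\le j\le n$;

(iii) $\zeta_1\cos(5x_1)\cos(3x_i)\cos(4x_j)$ for $2\le i<j\le n$.

Each of them satisfies $D\cdot\nabla^2z=0$ in $Q$ and has vanishing normal derivative on $\partial Q$. Hence $\operatorname{div}(D_Q\nabla z)=0$ in $\Omega$.

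Conversely, let $H$ satisfy the equations. If the $c_i$ are smooth functions on an open subset of $\Omega$, then on that subset

$$H\cdot\sum_ic_i\nabla^2z^{(i)}+\operatorname{div}H\cdot\sum_ic_i\nabla z^{(i)}=0 \tag{4.1}$$

in the sense of distributions. On $\Omega\setminus\bar Q$, the functions (i) allow us to prescribe both sums arbitrarily. Thus $H=0$ there.

Let $Q'$ be obtained from $Q$ by removing the hyperplanes $x_1=x_j$ and $x_1+x_j=\pi$, $2\le j\le n$. Fix $j$, and put $s_\pm=x_1\pm x_j$ and $k_\pm=\nabla s_\pm$. Modulo constants, the linear combinations of the corresponding functions (ii) on $Q$ are

$$F(s_+)+F(s_-),\qquad F(s)=\phi(\cos s),$$

where $\phi$ is any polynomial of degree at most four. On $Q'$ we have $\sin s_\pm\ne0$ and $\cos s_+\ne\cos s_-$. By Hermite interpolation for $\phi'$, the four numbers $F'(s_\pm)$, $F''(s_\pm)$ can be prescribed, with coefficients that depend smoothly on the point. Hence (4.1) gives

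$$Hk_\pm\cdot k_\pm=0,\qquad\operatorname{div}H\cdot k_\pm=0\qquad\text{in }Q'.$$

Varying $j$, we find $H_{1j}=0$, $H_{jj}=-H_{11}$ and $\operatorname{div}H=0$ in $Q'$. For a function $z$ of type (iii), the equation now reduces to $H_{ij}\partial_i\partial_jz=0$, so that $H_{ij}=0$ almost everywhere. Therefore $H=tD$, where $t$ is constant on each component of $Q'$.

On an interface with normal $k_\mp$, continuity of the flux of $\cos x_1\cos x_j$ requires that the jump of $t$ times $\sin s_\pm$ vanish. The jump is therefore zero, and $t$ is constant on $Q$. $\square$

For $A^\dagger\in\mathcal M$ and $z\in H^1_0(\Omega)$, put

$$A_t=A^\dagger+tD_Q,\qquad I=\{t:A_t\in\mathcal M\},\qquad f=-\operatorname{div}(A^\dagger\nabla z),$$

$$e(t)=T(A_t,f)-z,\qquad j(t)=\tfrac12\|e(t)\|_Z^2. \tag{4.2}$$

The set $I$ is a compact interval containing $0$. A nondegenerate compact interval $S\subset I\setminus\{0\}$ is called a *well* if $j>\min_Sj$ at each endpoint of $S$ that is not an endpoint of $I$. For example, if $0<t_1<t_2$ lie in $I$ and $j(t_1)>j(t_2)$, then $[t_1,\max I]$ is a well.

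**Lemma 4.2.** *Suppose that $j$ has $k\ge1$ wells with disjoint interiors. Let $f^{(i)}=-\operatorname{div}(A^\dagger\nabla z^{(i)})$, with $z^{(i)}$ from Lemma 4.1. For sufficiently large $W$, the exact data*

$$(Wz^{(i)},Wf^{(i)}),\ 1\le i<N,\qquad(z,f)$$

*determine $A^\dagger$ uniquely in $\mathcal M$ and have $k$ traps.*

*Proof.* Let $J^W$ be the functional for these data with $h=\gamma=0$.

*Step 1.* By Lemma 4.1, a matrix reproduces the first $N-1$ measurements if and only if it is one of the $A_t$. If $j(t)=0$ for some $t\ne0$, then $\operatorname{div}(D_Q\nabla z)=0$. This would give $j\equiv0$, which is impossible because there is a well. Thus $J^W$ vanishes only at $A^\dagger$.

*Step 2.* We construct a coordinate along the line that is compatible with (H). Let $t_0=\min I$, choose $w\in H^1_0(\Omega)$ with $\int_QD\nabla w\cdot\nabla w\,dx<0$, and set $g=-\operatorname{div}(A_{t_0}\nabla w)$. Define

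$$\ell_h(A)=\langle g,T_h(A,g)\rangle=\max_{v\in X_h}\Big(2\langle g,v\rangle-\int_\Omega A\nabla v\cdot\nabla v\,dx\Big).$$

The function $t\mapsto\ell_0(A_t)$ is convex. Taking $v=w$ shows that it has a strict minimum at $t_0$, so it is strictly increasing on $I$.

Fix a well $S$, and let $S'\subset\mathbb R$ be its image under this function. If an endpoint of $S$ is an endpoint of $I$, we extend $S'$ to infinity on that side. Put

$$\mathcal U_h=\{A\in\mathcal M:\ell_h(A)\in S'\},\qquad\Gamma_h=\{A\in\mathcal M:\ell_h(A)\in\partial S'\}.$$

Let $\mu=\min_Sj=j(t_*)$. Then $\ell_0(A_{t_*})$ is an interior point of $S'$, and $J^W(A_{t_*})=\mu$ for all $W$.

*Step 3.* We claim that $\inf_{\Gamma_0}J^W>\mu$ for large $W$. Otherwise there are $W_l\to\infty$ and $B_l\in\Gamma_0$ with $\limsup J^{W_l}(B_l)\le\mu$. By (H) and weak lower semicontinuity, a limit $B\in\Gamma_0$ reproduces the first $N-1$ measurements and satisfies $\frac12\|T(B,f)-z\|_Z^2\le\mu$. Hence $B=A_t$, where $t$ is an endpoint of $S$ but not of $I$, and $j(t)\le\mu$. This contradicts the definition of a well.

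Fix $W$ large enough for all $k$ wells. By (H) and Step 1 there is $c>0$ such that $\inf_{\mathcal U_0}J^W>3c$ for each of them.

*Step 4.* Let $h$, $\gamma$ and the perturbation of the data tend to zero along any sequence. For fixed $B\in\mathcal M$ we have $J_h(B)\to J^W(B)$ and $\ell_h(B)\to\ell_0(B)$. For varying $B_h\in\mathcal M$, (H) yields a subsequence and $B\in\mathcal M$ with

$$\ell_h(B_h)\to\ell_0(B),\qquad J^W(B)\le\liminf J_h(B_h).$$

Consequently, for all sufficiently small parameters,

$$J_h(A^\dagger)<c,\qquad2c<\inf_{\mathcal U_h}J_h<\inf_{\Gamma_h}J_h.$$

The infimum over $\mathcal U_h$ is attained, by (H) if $h=0$ and by weak-$*$ compactness if $h>0$. At a minimizer, $\ell_h$ lies in the interior of $S'$. Since $\ell_h$ is continuous on $\mathcal M$ in the $L^2$ norm, we obtain a local minimizer of $J_h$. Different wells give different minimizers.

*Step 5.* Let $h>0$. Elementwise averaging leaves $T_h$ unchanged and does not increase $\|A\|$. Hence the minimizers over $\mathcal U_h$ that belong to $\mathcal M_h$ form a nonempty compact set $\mathcal S$ of stationary points. For small $\eta'>0$, the set

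$$\mathcal O=\Big\{A\in\mathcal M_h\cap\mathcal U_h:J_h(A)<\min_{\mathcal U_h}J_h+\eta'\Big\}$$

lies in an arbitrarily small neighbourhood of $\mathcal S$. In particular, it is relatively open in $\mathcal M_h$. As $A(\tau)=A$ on $\mathcal S$, uniform continuity gives $A(\tau)\in\mathcal U_h$ for $A\in\mathcal O$ and $0\le\tau\le1$, if $\eta'$ is small enough. By (3.1), the iteration never leaves $\mathcal O$. $\square$

It remains to produce wells. Fix $0\ne\zeta\in C_0^\infty(Q)$. Periodic functions will have period $2$, and $\langle\cdot\rangle$ will denote their mean.

Let $\alpha$ be smooth and periodic with $|\alpha-m|\le r/2$. Let $\omega$ be bounded and periodic with $\langle\omega\rangle=0$, and let $\Phi'=\omega$. In (4.2) we choose

$$A^\dagger=\operatorname{diag}\big(\alpha(x_1/\epsilon),m,\dots,m\big),\qquad z=\epsilon\,\zeta\,\Phi(x_1/\epsilon). \tag{4.3}$$

Then $[0,r/2]\subset I$.

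**Lemma 4.3.** *Fix $0<t\le r/2$ and let $\epsilon\to0$ in (4.3).*

(a) *If $\langle\omega/(\alpha+t)\rangle=0$ and $Y'=-t\omega/(\alpha+t)$, then $e(t)=\epsilon\,\zeta\,Y(x_1/\epsilon)+O(\epsilon)$ in $H^1_0(\Omega)$.*

(b) *If $\langle\omega/(\alpha+t)\rangle\ne0$, then $\liminf j(t)>0$.*

*Proof.* The function $e=e(t)$ is bounded in $H^1_0(\Omega)$ and solves

$$\operatorname{div}(A_t\nabla e+tD\nabla z)=0. \tag{4.4}$$

In case (a), $Y$ is periodic and $A_t\nabla(\epsilon\zeta Y(x_1/\epsilon))+tD\nabla z=O(\epsilon)$ uniformly. The energy estimate gives the assertion.

In case (b), let $\bar\alpha=\langle1/(\alpha+t)\rangle^{-1}$ and

$$F_\epsilon(x_1)=\int_0^{x_1}\frac{\bar\alpha}{\alpha(\xi/\epsilon)+t}\,d\xi=x_1+O(\epsilon).$$

For small $\epsilon$, the function $v=(\partial_1\zeta)(F_\epsilon(x_1),x_2,\dots,x_n)$ has compact support in $Q$, and $\operatorname{div}(A_t\nabla v)$ is bounded independently of $\epsilon$. Testing (4.4) with $v$ gives

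$$C\|e\|\ge\Big|\int_QD\nabla z\cdot\nabla v\,dx\Big|\to\bar\alpha\,\Big|\Big\langle\frac\omega{\alpha+t}\Big\rangle\Big|\,\|\partial_1\zeta\|^2>0.$$

By Rellich's theorem, every weak limit point of $e$ in $H^1_0(\Omega)$ is nonzero. The assertion follows from the weak lower semicontinuity of $\|\cdot\|_Z$. $\square$

**Theorem 4.4.** *Suppose that $H^1_0(\Omega)$ is compactly embedded in $Z$, for example $Z=L^2(\Omega)$. For every $\kappa>1$ and $k\ge1$, there are a smooth $A^\dagger\in\mathcal M$ and $n^2+4n-1$ smooth exact measurements which determine $A^\dagger$ uniquely and have $k$ traps.*

*Proof.* Take $\alpha$ nonconstant and $0<t_1<\dots<t_{2k+1}<r/2$. The functions $1$ and $1/(\alpha+t_l)$ are linearly independent, since $\alpha$ takes infinitely many values. We can thus choose a smooth $\omega$ with $\langle\omega\rangle=0$ such that $\langle\omega/(\alpha+t_l)\rangle$ is zero for even $l$ and one for odd $l$.

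For even $l$, Lemma 4.3(a) gives $e(t_l)\rightharpoonup0$ in $H^1_0(\Omega)$, and hence $j(t_l)\to0$. For odd $l$ we have $\liminf j(t_l)>0$. For small $\epsilon$, the intervals $[t_{2l-1},t_{2l+1}]$, $1\le l\le k$, are therefore wells, and Lemma 4.2 applies. $\square$

We can now show that the constant in Theorem 2.2 is sharp, and that no choice of $Z$ improves it.

**Theorem 4.5.** *Let $\kappa>3+2\sqrt2$. For every Hilbert space $Z$ into which $H^1_0(\Omega)$ is continuously and injectively embedded, there are a smooth $A^\dagger\in\mathcal M$ and $n^2+4n-1$ smooth exact measurements which determine $A^\dagger$ uniquely and have a trap.*

*Proof.* By Lemma 4.2, it suffices to find smooth $A^\dagger$ and $z$, and points $0<t_1<t_2$ in $I$, with $j(t_1)>j(t_2)$. Smoothness of $z$ can be arranged afterwards by density.

Let $s$ be the periodic function with $s(\xi)=|\xi|$ on $[-1,1]$. For $c\in\mathbb R^2$ put

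$$U_\epsilon c=\epsilon\,\zeta\,\big(c_1s(x_1/\epsilon)+c_2s(x_2/\epsilon)\big).$$

These functions are bounded in $H^1_0(\Omega)$. Along a suitable sequence $\epsilon\to0$ we therefore have $\|U_\epsilon c\|_Z^2\to Rc\cdot c$ for all $c$, with a symmetric positive semidefinite matrix $R$.

*Case 1: $R_{11}>0$.* This is the case for $Z=H^1_0(\Omega)$. Let $d=r/\sqrt2$. The hypothesis on $\kappa$ says that $m<2d$. Choose $\lambda=\pm d$ such that $\lambda R_{12}\le0$.

Let $A^\dagger$ have the diagonal $(m-d,m+d,\dots,m+d)$ and the entries

$$A^\dagger_{12}=A^\dagger_{21}=\lambda\,s'(x_1/\epsilon)\,s'(x_2/\epsilon),$$

all others being zero. The matrices

$$B_t=\begin{pmatrix}m-d+t&\lambda\\ \lambda&m+d-t\end{pmatrix}$$

have the eigenvalues $m\pm\sqrt{(d-t)^2+d^2}$. It follows that $[0,2d]\subset I$. Since $(s')^2=1$,

$$A_t\nabla U_\epsilon c=\nabla U_\epsilon(B_tc)+O(\epsilon).$$

For $z=U_\epsilon c$ and $t\in[0,2d]$, this implies

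$$e(t)=U_\epsilon\xi(t)+O(\epsilon)\ \text{ in }H^1_0(\Omega),\qquad\xi(t)=B_t^{-1}B_0c-c=-tB_t^{-1}\operatorname{diag}(1,-1)\,c.$$

Hence $j(t)\to\bar\jmath(t):=\frac12R\xi(t)\cdot\xi(t)$. Differentiation gives $t\xi'=B_t^{-1}B_0\xi$. Choose $c$ so that $\xi(2d)=(1,0)^T$. As $\det B_{2d}=ab$, we obtain

$$2d\,\xi'(2d)=\frac1{ab}\begin{pmatrix}m(m-2d)\\2d\lambda\end{pmatrix},\qquad2d\,\bar\jmath\,'(2d)=\frac{m(m-2d)R_{11}+2d\lambda R_{12}}{ab}<0.$$

Thus $j(t_1)>j(2d)$ for some $t_1\in(0,2d)$ and some small $\epsilon$. Finally we mollify $A^\dagger_{12}$. This preserves $|A^\dagger_{12}|\le d$ and hence $[0,2d]\subset I$. It also preserves the strict inequality if the mollification parameter is small.

*Case 2: $R_{11}=0$.* We use (4.3). Let $\alpha$ equal $m$ on $[0,1]$ and be nonconstant with mean $m$ on $[1,2]$. For $0<t_1<t_2<r/2$, put $\omega=-(\alpha+t_2)s'/t_2$, which has mean zero. Lemma 4.3(a) applies at $t_2$ with $Y=s$ and gives $j(t_2)\to R_{11}/2=0$. On the other hand, the strict Jensen inequality shows that

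$$\Big\langle\frac\omega{\alpha+t_1}\Big\rangle=-\frac{t_2-t_1}{t_2}\Big\langle\frac{s'}{\alpha+t_1}\Big\rangle\ne0.$$

By Lemma 4.3(b), $j(t_1)>j(t_2)$ for small $\epsilon$ in our sequence. $\square$

## 5 Complexity of the discrete problem

Let $\Omega=(0,1)^2$, $Z=L^2(\Omega)$ and $h=1/M$. We divide $\Omega$ into $M^2$ equal squares and cut each along its diagonal of slope one. An instance consists of $M$, the nodal values of $z^{(i)}\in X_h$, and the values of $f^{(i)}$ on the nodal basis functions. All these numbers are rational.

**Theorem 5.1.** *Fix $0<a<b$ and $0<\varepsilon<\frac12$. For instances with $N=13$, it is NP-hard to distinguish between*

$$\min_{\mathcal M}\rho_h\le h^{1-\varepsilon}\qquad\text{and}\qquad\min_{\mathcal M}\rho_h\ge h^\varepsilon.$$

The idea is that an $L^2$ observation for a smooth source detects the amplitude of an oscillation in the coefficient, but hardly its sign. Further measurements can impose linear equations on the signs.

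*Proof.* Multiplying matrices and sources by a rational constant, we may assume that $[1-\theta,1+\theta]\subset[a,b]$ for some rational $\theta>0$. All constants below depend only on $a$, $b$ and $\theta$.

We reduce from one-in-three satisfiability without negations, which is NP-complete [9, problem LO4]. Given triples of distinct indices, it asks for $\xi\in\{-1,1\}^k$ whose entries add up to $-1$ on each triple. By adding unused variables, we may assume that $k$ is large and that there are at most $k$ triples. Put

$$M=32k^{\lceil5/\varepsilon\rceil}.$$

*Step 1: Notation.* We identify functions in $X_h$ and sources with vectors indexed by the nodes $(i,j)$, $1\le i,j<M$. The stiffness matrix $L$ of any $A\in\mathcal M$ is symmetric, has bounded entries, and couples only neighbouring nodes. Its rows with $2\le i,j\le M-2$ add up to zero. Let $L_0$ be the five-point Laplacian, which corresponds to the identity matrix, and put $E=L-L_0$.

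Given weights $w_{PP'}\in[a,b]$ on the horizontal and vertical edges, there is $A\in\mathcal M$ with

$$(Lu)(P)=\sum_{P'}w_{PP'}\big(u(P)-u(P')\big). \tag{5.1}$$

Indeed, on each triangle one takes the diagonal matrix formed by the weights of its two legs.

For $1\le s\le k$, strip $s$ consists of the columns $(s-1)M/(4k)<i\le sM/(4k)$. Let $c(s)$ be its first even column. We introduce an unknown $t_c$ for each $c=2,4,\dots,M-2$ and impose two kinds of equations:

- $t_c-t_{c+2}=0$ whenever both columns lie in the same strip;
- $t_{c(s_1)}+t_{c(s_2)}+t_{c(s_3)}=-\theta$ for each triple $(s_1,s_2,s_3)$.

There are at most $M/8$ equations. After adding trivial ones, we write them as

$$\sum_c\lambda_{jc}t_c=d_j,\qquad j\in\mathcal R:=\{2,4,\dots,M/4\}. \tag{5.2}$$

We call $(i,j)$ a *column node* if $i$ is even. It is a *link node* if $i$ is odd, $3\le i\le M-3$ and $j\in\mathcal R$. All other nodes are *passive*.

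*Step 2: The data.* Let $u^P$ be the indicator of a passive node $P$. Let $u^c$ be the indicator of the nodes $(c,j)$ with $j$ odd. We sum the $u^P$ over each of the nine residue classes of $P$ modulo $3$, and the $u^c$ over each of the two classes of $c$ modulo $4$. With $W=M^8$, each of these eleven sums $u$ defines a measurement

$$(z,f)=(Wu,WL_0u).$$

Next, let $u^*$ equal $3$ at the link nodes and $\sum_{j\in\mathcal R,\,j>l}\lambda_{jc}$ at the column nodes $(c,l)$ with $l$ odd. Let $d^*$ equal $d_j$ at $(M-2,j)$ for $j\in\mathcal R$. Both vectors vanish elsewhere. The twelfth measurement is

$$(z,f)=\big(Wu^*,\,W(L_0u^*+d^*)\big).$$

For the last measurement, let $\psi(x)=x^4(1-x)^4$ on $[0,1]$ and $\psi=0$ elsewhere. Let $v_s$ be the nodal interpolant of

$$\psi(8kx_1-2s+\tfrac32)\,\psi(4x_2-2).$$

This function is supported in the middle half of strip $s$, above the rows in $\mathcal R$. Its derivatives up to order three are bounded by $\Lambda=Ck^3$. With $\partial u(i,j)=\frac12(u(i,j+1)-u(i,j-1))$, we put

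$$z^{(13)}=\sum_sv_s,\qquad f^{(13)}=L_0z^{(13)}+\tfrac38\theta^2\partial^2z^{(13)}.$$

The instance can be computed in time polynomial in $k$.

*Step 3: A corrector.* Write $p=(-1)^i$ and $q=(-1)^j$. In all even columns, give the edge from $(i,j)$ to $(i,j+1)$ the weight $1+qt$. Give all other horizontal and vertical edges the weight one. The resulting operator (5.1) is

$$L^tu=L_0u-t(1+p)q\,\partial u.$$

For $v=v_s$ and bounded $t$, define

$$\tilde v=v+\frac t8(2+p)q\,\partial v-\frac{3t^2}{32}p\,\partial^2v.$$

Up to errors $O(\Lambda h^3)$ at each node,

$$L_0(q\partial v)=4q\partial v,\qquad L_0(pq\partial v)=8pq\partial v,\qquad L_0(p\partial^2v)=4p\partial^2v.$$

With errors of the same size, and using $(1+p)(2+p)=3(1+p)$, we obtain

$$L_0\tilde v=L_0v+t(1+p)q\partial v-\tfrac38t^2p\,\partial^2v,$$

$$t(1+p)q\,\partial\tilde v=t(1+p)q\partial v-\tfrac38t^2(1+p)\partial^2v.$$

Hence, at each node,

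$$L^t\tilde v=L_0v+\tfrac38t^2\partial^2v+O(\Lambda h^3),\qquad\tilde v=v+O(\Lambda h). \tag{5.3}$$

*Step 4: A solution $\xi$ gives a small misfit.* Put $t_c=\theta\xi_s$ in strip $s$ and $t_c=0$ outside the strips. Then (5.2) holds. We choose the following weights.

- The edge from $(c,j)$ to $(c,j+1)$ has weight $1+(-1)^jt_c$.
- The edges to the left and to the right of a link node $(i,j)$ have weights $1+\tau_{ij}$ and $1-\tau_{ij}$, respectively, where $\tau_{ij}=\frac13\sum_{c<i}\lambda_{jc}t_c$.
- All other horizontal and vertical edges have weight one.

Since $|\tau_{ij}|\le\theta$, these weights come from some $A\in\mathcal M$.

Clearly $Eu^P=0$, and the alternating signs give $Eu^c=0$. The vector $Eu^*$ vanishes except possibly at the nodes $(c,j)$ with $j\in\mathcal R$. There it equals

$$\lambda_{jc}t_c-3\tau_{c+1,j}+3\tau_{c-1,j},$$

with the convention $\tau_{1,j}=\tau_{M-1,j}=0$. By (5.2), $Eu^*=d^*$. Thus the first twelve measurements are reproduced exactly.

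Let $y=T_h(A,f^{(13)})$ and $\tilde y=\sum_s\tilde v_s$, where $\tilde v_s$ is formed with $t=\theta\xi_s$. By (5.3), $L(y-\tilde y)=O(\Lambda h^3)$ at each node. Testing with $y-\tilde y$ and using Poincaré's inequality gives $\|y-\tilde y\|\le C\Lambda h$. Therefore, for large $k$,

$$\rho_h(A)\le Ck^3h\le h^{1-\varepsilon}.$$

*Step 5: A small misfit enforces (5.2).* Now let $A\in\mathcal M$ be arbitrary with $\rho:=\rho_h(A)<h^\varepsilon$. For each measurement with discrete state $y$, we have $Lz-f=L(z-y)$ and $|z-y|_\infty\le C\rho/h$.

In each of the eleven sums of Step 2, the images of the summands under $E$ have disjoint supports. With $\eta=M^{-7}$ we conclude that, at each node,

$$Eu^P=O(\eta),\qquad Eu^c=O(\eta),\qquad Eu^*-d^*=O(\eta). \tag{5.4}$$

The first relation shows that all entries of $E$ involving a passive node are $O(\eta)$.

Let $P=(c,j)$ with $j$ odd. Each neighbour of $P$ in an adjacent column has no other neighbour in the support of $u^c$. Hence the second relation shows that $E_{PP}$, and all entries joining $P$ to adjacent columns, are $O(\eta)$.

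It follows that for $2\le j\le M-2$ the two vertical entries of $E$ at $(c,j)$ add up to $O(\eta)$. For even $j$ this is the second relation in (5.4), and for odd $j$ it follows from the vanishing row sum. Setting $t_c=E_{(c,1),(c,2)}$, we have $|t_c|\le C$ and

$$E_{(c,j),(c,j+1)}=-(-1)^jt_c+O(M\eta),\qquad1\le j\le M-2. \tag{5.5}$$

For $j\in\mathcal R$, let $\chi_j$ be the indicator of the nodes $(i,j)$ with $2\le i\le M-2$. We evaluate $E\chi_j$ on the support of $u^*$. At the link nodes of row $j$ it is $O(\eta)$, by the vanishing row sums. At $(c,j\mp1)$ it equals $\pm t_c+O(M\eta)$. At all other points of the support it is zero.

Since $u^*(c,j-1)-u^*(c,j+1)=\lambda_{jc}$ and $|u^*|\le M$, the third relation in (5.4) gives

$$d_j+O(M\eta)=\chi_j\cdot Eu^*=u^*\cdot E\chi_j=\sum_c\lambda_{jc}t_c+O(M^3\eta).$$

Thus (5.2) holds up to $O(h^4)$. In particular, $t_c=t_{c(s)}+O(h^3)$ throughout strip $s$.

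*Step 6: A small misfit gives a solution $\xi$.* Fix $s$, and let $t=t_{c(s)}$ and $v=v_s$. By Step 5 and the vanishing row sums, the columns of $L$ indexed by the support of $\tilde v$ agree with those of $L^t$ up to $O(h^3)$. Hence (5.3) holds with $L$ in place of $L^t$. In particular, $L\tilde v=O(\Lambda h^2)$ at each node.

For $y=T_h(A,f^{(13)})$ we have $y\cdot L\tilde v=f^{(13)}\cdot\tilde v$. The two sides satisfy

$$y\cdot L\tilde v=z^{(13)}\cdot L\tilde v+O(\Lambda\rho)=v\cdot L_0v-\tfrac38t^2|\partial v|^2+O(\Lambda\rho+\Lambda h),$$

$$f^{(13)}\cdot\tilde v=v\cdot L_0v-\tfrac38\theta^2|\partial v|^2+O(\Lambda^2h).$$

The product form of $v$ shows that the sum of squares $|\partial v|^2$ is at least $1/(Ck)$. Since $\rho\le k^{-5}$ and $h\le k^{-10}$, we obtain

$$|t^2-\theta^2|\le C(k^4\rho+k^7h)\le C/k.$$

For large $k$ there are therefore signs $\xi_s$ with $|t_{c(s)}-\theta\xi_s|\le\theta/8$. By Step 5, their sum over each triple differs from $-1$ by less than one. Being an integer, it equals $-1$. Together with Step 4, this completes the reduction. $\square$

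**Remark 5.2.** The ratio $h^{-1+2\varepsilon}$ in Theorem 5.1 is essentially the largest possible. For $z^{(i)}\in X_h$, the equation error

$$R(A)^2=\sum_i(Lz^{(i)}-f^{(i)})\cdot L_0^{-1}(Lz^{(i)}-f^{(i)})$$

is a convex quadratic function on $\mathcal M_h$. For rational $a$ and $b$, it can be minimized to a prescribed additive accuracy in polynomial time [10].

The number $R(A)$ lies between $a$ and $b$ times the $H^1_0$ misfit. A minimizer of $R$ is therefore optimal up to the factor $\kappa$ for $Z=H^1_0(\Omega)$. By the Poincaré and inverse inequalities, it is optimal up to $C\kappa/h$ for $Z=L^2(\Omega)$. Unless P = NP, no polynomial time method improves this power of $h$ in the worst case.

## References

[1] Ahmad Ali, A., Deckelnick, K., Hinze, M.: Global minima for semilinear optimal control problems, Comput. Optim. Appl. 65, 261–288 (2016).

[2] Bal, G., Uhlmann, G.: Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions, Comm. Pure Appl. Math. 66, 1629–1652 (2013).

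[3] Bertsekas, D.P.: On the Goldstein–Levitin–Polyak gradient projection method, IEEE Trans. Automat. Control 21, 174–184 (1976).

[4] Chavent, G.: Nonlinear Least Squares for Inverse Problems. Springer, 2009.

[5] Chavent, G., Kunisch, K.: The output least squares identifiability of the diffusion coefficient from an $H^1$-observation in a 2-D elliptic equation, ESAIM Control Optim. Calc. Var. 8, 423–440 (2002).

[6] Deckelnick, K., Hinze, M.: Identification of matrix parameters in elliptic PDEs, Hamburger Beiträge zur Angewandten Mathematik, Nr. 2011-05 (2011).

[7] Deckelnick, K., Hinze, M.: Convergence and error analysis of a numerical method for the identification of matrix parameters in elliptic PDEs, Inverse Problems 28, 115015 (2012).

[8] Frank, M., Wolfe, P.: An algorithm for quadratic programming, Naval Res. Logist. Quart. 3, 95–110 (1956).

[9] Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, 1979.

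[10] Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

[11] Hanke, M., Neubauer, A., Scherzer, O.: A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, Numer. Math. 72, 21–37 (1995).

[12] Harrach, B.: The Calderón problem with finitely many unknowns is equivalent to convex semidefinite optimization, arXiv:2203.16779 (2022).

[13] Hinze, M., Quyen, T.N.T.: Matrix coefficient identification in an elliptic equation with the convex energy functional method, Inverse Problems 32, 085007 (2016).

[14] Kindermann, S.: Convergence of the gradient method for ill-posed problems, Inverse Probl. Imaging 11, 703–720 (2017).

[15] Knowles, I.: Parameter identification for elliptic problems, J. Comput. Appl. Math. 131, 175–194 (2001).

[16] Kohn, R.V., Lowe, B.D.: A variational method for parameter identification, RAIRO Modél. Math. Anal. Numér. 22, 119–158 (1988).

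[17] Scherzer, O.: Convergence criteria of iterative methods based on Landweber iteration for solving nonlinear problems, J. Math. Anal. Appl. 194, 911–933 (1995).

[18] Strang, W.G.: Eigenvalues of Jordan products, Amer. Math. Monthly 69, 37–40 (1962).

[19] Tartar, L.: The General Theory of Homogenization. Springer, 2009.
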